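\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal F}
\newcommand{\Rg}{\mathcal R}
\newcommand{\Sm}{\mathcal S_-}
\newcommand{\Sp}{\mathcal S_+}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\operatorname{Id}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The 216 components of the full-capacity set\\ for Pareto spectra of order three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

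\begin{abstract}
A Pareto eigenvalue of a real square matrix $A$ is a number $\lambda$ such
that $x$ and $Ax-\lambda x$ are nonnegative and orthogonal for some
$x\neq0$. A matrix of order three has at most nine of them. Adly showed
that, when there are nine, they are distributed among their supports in one
of three ways. He asked for the connected components of these three
classes and for their common boundaries. We answer both questions.
The set of $3\times3$ matrices with nine Pareto eigenvalues is open and
has exactly $216$ components. The subset on which all nine values are
regular has exactly $294$. Each of these components is homeomorphic to
$\R^9$, and is identified by the order in which the supports occur along
the spectrum. The three classes have $6$, $144$, and $144$ components.
Only the smallest of the nine values can be irregular, and when it is, the
matrix lies on the boundary of exactly two classes. We also find the sharp
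form of Adly's bound on pair supports: in every order $n\geq2$, they
produce at most $\lfloor n(2n-1)/3\rfloor$ values, and this is attained.
\end{abstract}

\section{Introduction}

Let $A=(a_{ij})\in\R^{n\times n}$. The \emph{Pareto spectrum} $\Pi(A)$
consists of the real numbers $\lambda$ for which the system
\[
  x\geq0,\qquad Ax-\lambda x\geq0,\qquad \langle x,Ax-\lambda x\rangle=0
\]
has a nonzero solution, inequalities being read entry by entry. We say that
$\lambda$ is \emph{produced} by the support of such a solution. The largest
possible size of $\Pi(A)$ in order $n$ is the \emph{Pareto capacity} $c_n$,
and a matrix that attains it has \emph{full capacity}.

Seeger \cite{Seeger} expressed $\Pi(A)$ through the eigenvectors of the
principal submatrices. Pinto da Costa and Seeger \cite{PCS} gave matrices
of order three with nine Pareto eigenvalues, and Baillon and Seeger
\cite{BS21} proved $c_3=9$. The latter authors also introduced regular
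Pareto eigenvalues and showed that they survive small perturbations
\cite{BS20}. Kielstra \cite{Kielstra} proved that the number of values
produced by each support is constant on the components of a set of
nondegenerate matrices; we know his thesis through \cite{Adly3,Adly4}.
Recently Adly \cite{Adly4} obtained $c_4=23$.

Our starting point is Adly's study \cite{Adly3} of the set
\[
  \F:=\{A\in\R^{3\times3}:|\Pi(A)|=9\}
\]
and of its subset $\Rg$ on which all nine values are regular. For $A\in\F$,
each value has one producing support, and the numbers of values on supports
of sizes $1,2,3$ are $(1,5,3)$, $(2,4,3)$, or $(2,5,2)$. This divides $\F$
into classes $\F_{153}$, $\F_{243}$, $\F_{252}$. Counting the values on each
individual support gives $15$ labelled profiles. These are locally constant
on $\Rg$, so $\Rg$ has at least $15$ components. Adly also found a path in
$\F$ from $\F_{243}$ to $\F_{252}$. In \cite[Section~8]{Adly3} he asks what
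the components of the three classes are, and which irregular matrices lie
between two classes.

This paper determines how far that classification can be refined. List the
producing supports in increasing order of the values, and call the result
the \emph{support word}. We construct matrices with $294$ different words
and prove that no other word occurs in $\F$. Two matrices of $\Rg$ with the
same word can be joined within $\Rg$, so no locally constant invariant on
$\Rg$ is finer than the word. On $\F$, the same role is played by the word
with its first letter deleted. The numbers of components are
\[
\begin{array}{c|ccccc}
 \text{set}&\F&\Rg&\F_{153}&\F_{243}&\F_{252}\\ \hline
 \text{components}&216&294&6&144&144
\end{array}
\]
and every component of $\F$ or $\Rg$ is homeomorphic to $\R^9$
(Theorem~\ref{thm:components}).

The stability theorem of \cite{BS20} shows that $\Rg$ is open, but it does
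not apply at an irregular value. We prove that $\F$ itself is open. At a
matrix of $\F\setminus\Rg$ only the smallest value is irregular, and under
perturbation this value may change its support but cannot disappear. There
are exactly two kinds of transition (Theorem~\ref{thm:boundary}). One is
that of Adly's example. The other joins $\F_{153}$ to $\F_{243}$. No path in
$\F$ joins $\F_{153}$ to $\F_{252}$.

The proof uses the roots of three principal characteristic polynomials as
coordinates. In these coordinates, or in a close variant of them, $30$ of
the $36$ components that remain after relabelling become convex polyhedral
cones. The other six are built from intervals, one variable at a time.

We also sharpen the counting bound that \cite{Adly3} gives in arbitrary
order. By \cite[Corollary~3.4]{Adly3}, supports of size two produce at most
$\binom n2+\lfloor n^2/4\rfloor$ values, and \cite[Lemma~4.5]{Adly4} lowers
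this from $10$ to $9$ when $n=4$. We show that the exact maximum is
$\lfloor n(2n-1)/3\rfloor$ for all $n\geq2$ (Theorem~\ref{thm:pairs}).

Section~\ref{sec:normal} fixes the notation and a normal form.
Section~\ref{sec:structure} characterizes full capacity in order three.
Section~\ref{sec:real} constructs the components, and
Section~\ref{sec:class} counts them and describes the transitions.
Section~\ref{sec:pairs} treats pair supports.

\section{Supports, words, and a normal form}\label{sec:normal}

For a nonempty $J\subseteq\{1,\ldots,n\}$, write $A_J$ for the principal
submatrix on $J$ and $A_{J^{\mathrm c},J}$ for the remaining rows of the
columns in $J$. Then $J$ produces $\lambda$ exactly when some vector $x$
satisfies
\[
  A_Jx=\lambda x,\qquad x>0,\qquad A_{J^{\mathrm c},J}\,x\geq0 .
\]
The last vector is the \emph{slack}. The production is \emph{regular} if
$\lambda$ is an algebraically simple eigenvalue of $A_J$ and every entry of
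the slack is positive. A value is regular if it has a regular production.
Let $p_J$ be the number of values produced by $J$. A pair $J$ with $p_J=2$
is \emph{rich}. We write $13$ for $\{1,3\}$, and so on. The \emph{detailed
profile} in order three is $(p_1,p_2,p_3;p_{12},p_{13},p_{23};p_{123})$.

We rely on the following results.

\begin{theorem}[{\cite[Proposition~2.4, Lemma~3.2, Theorems~4.2 and~5.1]{Adly3}}]
\label{thm:adly}\leavevmode
\begin{enumerate}
\item[(a)] Positive diagonal similarities and translations by multiples of
$\Id$ preserve productions and their regularity, the values being
translated accordingly. Permutation similarities relabel the supports.
\item[(b)] If $\{i,j\}$ is rich, then $a_{ii}\neq a_{jj}$. If moreover
$a_{ii}<a_{jj}$, then $a_{ji}<0<a_{ij}$.
\item[(c)] In order three, $\sum_Jp_J\leq9$. If $A\in\F$, each value has a
unique producing support, and after a permutation of the indices the
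detailed profile is
\begin{equation}\label{eq:profiles}
 (1,0,0;1,2,2;3),\qquad(1,1,0;1,2,1;3),\qquad\text{or}\qquad(1,1,0;1,2,2;2).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{definition}
Let $A\in\F$ have the values $\lambda_1<\cdots<\lambda_9$, produced by
$J_1,\ldots,J_9$. Its \emph{support word} is $(J_1,\ldots,J_9)$ and its
\emph{reduced word} is $(J_2,\ldots,J_9)$. We call $A$ \emph{standard} if
its detailed profile is listed in \eqref{eq:profiles} and if, for the third
profile, the letter $23$ occurs before the first letter $13$.
\end{definition}

No nontrivial permutation fixes the first or the second profile. The only
one fixing the third exchanges the indices $1$ and $2$. Hence exactly one
of the six relabellings of a matrix of $\F$ is standard.

In a standard matrix, $1$ produces and $13$ is rich, so $a_{13}<0<a_{31}$.
Since $23$ produces, its slack forces $a_{12}>0$. For any $A$ with
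$a_{13}<0<a_{12}$, put $D=\diag(1,1/a_{12},-1/a_{13})$ and define the
\emph{normal form}
\begin{equation}\label{eq:M}
  M:=D^{-1}AD-a_{33}\Id=
  \begin{pmatrix}a&1&-1\\ r&b&-e\\ u&v&0\end{pmatrix}.
\end{equation}
A similar normalization is used in \cite[Lemma~3.7]{Adly3}. We regard $M$ as
a point of $\R^6$. The map
\begin{equation}\label{eq:chart}
  A\longmapsto\bigl(M,\ a_{33},\ \log a_{12},\ \log(-a_{13})\bigr)
\end{equation}
is a homeomorphism from $\{A:a_{13}<0<a_{12}\}$ onto $\R^6\times\R^3$, and
it preserves words and regularity.

Let $\chi$ be the characteristic polynomial of $M$. Those of $M_{13}$,
$M_{23}$, $M_{12}$ are
\[
  f(t)=t^2-at+u,\qquad g(t)=t^2-bt+ev,\qquad h(t)=(t-a)(t-b)-r .
\]
Put $\ell(t):=u+v(t-a)$ and $\theta:=b-e$. Expanding the determinant gives
\begin{align}
 \chi(t)&=(t-b)f(t)-r(t-v)+e\,\ell(t)\label{eq:chi-f}\\
        &=(t-a)g(t)+u(t-\theta)-r(t-v)\label{eq:chi-g}\\
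        &=(t-v)h(t)+(t-\theta)\ell(t).\label{eq:chi-h}
\end{align}
From \eqref{eq:chi-g} we obtain a case of the Desnanot--Jacobi identity,
\begin{equation}\label{eq:K}
  f(t)g(t)-t\chi(t)=(t-v)(rt-eu).
\end{equation}
Since $\ell(v)=f(v)$, we also have
\begin{equation}\label{eq:at-v}
  \chi(v)=(v-\theta)f(v),\qquad g(v)=(v-\theta)v .
\end{equation}
When they are real and simple, the roots of $f$, $g$, $\chi$ are denoted by
\[
 \alpha_1<\alpha_2,\qquad\beta_1<\beta_2,\qquad\mu_1<\mu_2<\mu_3 .
\]
Thus $a=\alpha_1+\alpha_2$, $b=\beta_1+\beta_2$, and $\mu_1+\mu_2+\mu_3=a+b$.
As $\ell(\alpha_i)=\alpha_{3-i}(\alpha_i-v)$, formula \eqref{eq:chi-f} gives
\begin{equation}\label{eq:at-alpha}
  \chi(\alpha_i)=-(\alpha_i-v)s_i,\qquad\text{where } s_i:=r-e\alpha_{3-i}.
\end{equation}

The next lemma expresses production in this notation.

\begin{lemma}\label{lem:prod}
If $13$ is rich for $M$, then $0<\alpha_1<\alpha_2$. Whenever $f$ has two
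distinct positive roots, the following hold.
\begin{enumerate}
\item[(i)] The support $1$ produces $a$ if and only if $r\geq0$, and $2$
produces $b$ if and only if $v\geq0$. These productions are regular exactly
when the inequalities are strict.
\item[(ii)] The support $13$ produces $\alpha_i$ if and only if $s_i\geq0$,
and does so regularly if $s_i>0$.
\item[(iii)] The support $12$ produces $t$ if and only if $h(t)=0$, $t>a$,
and $\ell(t)\geq0$. If $r>0$, then $h$ has a simple root $\rho>\max(a,b)$,
which is regularly produced if $\ell(\rho)>0$.
\item[(iv)] The support $23$ produces $t$ if and only if $t=v\sigma$ and
$e=(b-t)\sigma$ for some $\sigma\geq1$. The slack is then $\sigma-1$. For
$v\neq0$ the condition means that $g(t)=0$ and $t/v\geq1$.
\item[(v)] A root $t$ of $\chi$ with $f(t)\neq0$ is produced by $123$ if and
only if $t-v$, $f(t)$, $\ell(t)$ have the same strict sign. This holds if
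$t>v>0$ and $f(t)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The eigenvectors of $M_{13}$ are multiples of $(1,\alpha_{3-i})^\top$, with
slack $s_i$. This gives the first assertion and (ii). For (i), read the
first two columns. For (iii), the eigenvector is $(1,t-a)^\top$, with slack
$\ell(t)$. For (iv), write the eigenvector as $(\sigma,1)^\top$. Finally,
\[
  (t\Id-M)\bigl(t-v,\ f(t),\ \ell(t)\bigr)^\top=(0,\chi(t),0)^\top .
\]
If $f(t)\neq0$, then $t\Id-M$ has rank at least two, so this vector spans
the eigenspace of a root $t$. The last assertion follows from
$t\ell(t)=u(t-v)+vf(t)$.
\end{proof}

\section{Full capacity in normal form}\label{sec:structure}

\begin{definition}
The matrix \eqref{eq:M} is \emph{admissible} if $f,g,\chi$ have real simple
roots and
\[
  r>0,\qquad\alpha_1>0,\qquad v<\mu_2<\alpha_1<\alpha_2<\mu_3 .
\]
We set
\begin{align*}
 \Sm&:=\{M\text{ admissible}: e<\beta_1<0,\ v<\mu_1\},\\
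 \Sp&:=\{M\text{ admissible}: 0<\beta_1<\alpha_1,\ 0<v<\beta_2\}.
\end{align*}
\end{definition}

Both sets are open in $\R^6$. They are disjoint, and $e=\beta_1\beta_2/v>0$
on $\Sp$. We first show that they contain the normal forms of all standard
matrices, regular or not. The next lemma removes one position of the roots.

\begin{lemma}\label{lem:three}
If $M$ is standard and $v<\alpha_1$, then $\chi$ does not have three roots,
counted with multiplicity, in $(\alpha_2,\infty)$.
\end{lemma}

\begin{proof}
If $v<0$, the support $2$ does not produce, so $23$ is rich by
\eqref{eq:profiles}. Its two values are negative by
Lemma~\ref{lem:prod}(iv). Hence $b<0$, and the trace $a+b$ is less than
$3\alpha_2$.

Let $v\geq0$, and suppose that the roots $t_1,t_2,t_3$ exceed $\alpha_2$. Then
\[
  \phi(t):=-\frac{t\chi(t)}{t-v}=\frac{t}{t-v}\prod_{j=1}^3(t_j-t)
\]
is strictly decreasing on $[\alpha_1,\alpha_2]$. But \eqref{eq:at-alpha}
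gives $\phi(\alpha_i)=r\alpha_i-eu$, and $r\geq0$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:necessary}
If the matrix \eqref{eq:M} is standard, then it belongs to $\Sm\cup\Sp$.
\end{proposition}

\begin{proof}
We have $r,s_1,s_2\geq0$. A value $t$ produced by $123$ differs from
$\alpha_1$ and $\alpha_2$, so Lemma~\ref{lem:prod}(v) gives
\begin{equation}\label{eq:Q}
  (t-v)(t-\alpha_1)(t-\alpha_2)>0 .
\end{equation}

Suppose first that $p_{123}=3$. All three roots of $\chi$ satisfy
\eqref{eq:Q}, so $\chi$ is negative at $\min(v,\alpha_1)$. If
$\alpha_1\leq v$, this contradicts \eqref{eq:at-alpha}. Hence $v<\alpha_1$
and $\chi(v)<0$, and \eqref{eq:at-v} gives $v<\theta$. The roots lie in
$(v,\alpha_1)\cup(\alpha_2,\infty)$. By \eqref{eq:at-alpha},
$\chi(\alpha_2)<0$, so an odd number of them exceed $\alpha_2$.
Lemma~\ref{lem:three} now gives
\[
  v<\mu_1<\mu_2<\alpha_1<\alpha_2<\mu_3 .
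\]
Let $\beta=v\sigma$ be the largest value produced by $23$, and let
$\beta'=b-\beta$ be the other root of $g$. Then $e=\beta'\sigma$, and
\begin{equation}\label{eq:theta}
  \theta-v=(\sigma-1)(v-\beta').
\end{equation}
Therefore $\sigma>1$ and $\beta'<v$. If $v\geq0$, it follows that
$\beta'<\beta$. If $v<0$, then $23$ is rich and $\beta'<\beta$ by the choice
of $\beta$. Thus $(\beta',\beta)=(\beta_1,\beta_2)$. We distinguish the signs
of $\beta_1$.

If $\beta_1=0$, then $v>0$, and $b=\beta_2$ is produced by both $2$ and $23$.
This is impossible in $\F$. If $\beta_1>0$, then $0<\beta_1<v<\beta_2$ and
$r\geq e\alpha_2>0$, so $M\in\Sp$. If $\beta_1<0$, then $e<\beta_1<0$. For a
positive eigenvector $(x,y,z)^\top$ of $\mu_1$, the second row gives
$(\mu_1-b)y=rx-ez>0$. Hence $b<\mu_1<a$. If $r$ were zero, $h$ would have no
root above $a$, and $12$ would not produce. Thus $r>0$ and $M\in\Sm$.

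Suppose now that $p_{123}=2$. Then $2$ produces and $23$ is rich, so
Lemma~\ref{lem:prod} gives $0<v\leq\beta_1<\beta_2$. Hence $e>0$,
$r\geq e\alpha_2>0$, and $s_2>s_1\geq0$. Since $M$ is standard,
$\beta_1<\alpha_1$. By \eqref{eq:at-alpha}, $\chi(\alpha_2)<0$, and
Lemma~\ref{lem:three} leaves exactly one root in $(\alpha_2,\infty)$. By
\eqref{eq:Q}, another root lies in $(v,\alpha_1)$. Finally, $g(v)\geq0$ and
\eqref{eq:at-v} give $\chi(v)\geq0$, so the third root is at most $v$. Thus
$M\in\Sp$.
\end{proof}

We turn to the converse. For admissible $M$ we have $\chi(\alpha_i)<0$, so
$s_i>0$. Hence $a$, $\alpha_1$, $\alpha_2$ are regularly produced by $1$,
$13$, $13$. In each of the next two propositions we find six more
productions. By Theorem~\ref{thm:adly}(c), there are then no others.

\begin{proposition}\label{prop:minus}
Every $M\in\Sm$ is standard. With $\nu:=\max(b,\beta_1)$, its Pareto
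eigenvalues are
\[
  \nu<\beta_2<\mu_1<\mu_2<\alpha_1<\alpha_2<\mu_3<a<\rho .
\]
The last eight are regular, and the reduced word is
$(23,123,123,13,13,123,1,12)$. The value $\nu$ is produced by $23$ if $v<0$
and by $2$ if $v\geq0$. It is irregular exactly when $v=0$. Moreover,
$\max(v,\beta_2)<\theta<\mu_1$.
\end{proposition}

\begin{proof}
Put $\sigma:=e/\beta_1>1$. Then $\beta_2=v\sigma$, so $23$ regularly
produces $\beta_2$. The number $v$ lies between $0$ and $\beta_2$, and hence
exceeds $\beta_1$. By \eqref{eq:theta}, $\theta>v$. Also
$\theta=\beta_2-(\sigma-1)\beta_1>\beta_2>b$.

We claim that $\mu_1>\beta_2$. If $v\leq0$, then $\beta_2\leq v<\mu_1$. If
$v>0$, then \eqref{eq:K} at $t=\mu_1$ gives $g(\mu_1)>0$, and the claim
follows because $\mu_1>0>\beta_1$. Now \eqref{eq:chi-g} at $t=\mu_1$ gives
$\mu_1>\theta$. Since $\mu_1+\mu_2>2\beta_2>b$, the trace gives $\mu_3<a$.

Each $\mu_j$ therefore lies in $(b,a)$, where $h<0$. By \eqref{eq:chi-h},
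$\ell(\mu_j)>0$, so $123$ produces all three roots. As $\rho>a>\mu_3$, we have
$\chi(\rho)>0$, and \eqref{eq:chi-h} gives $\ell(\rho)>0$. Thus $12$
regularly produces $\rho$. If $v\geq0$, then $\nu=b$ and
Lemma~\ref{lem:prod}(i) applies. If $v<0$, then $\nu=\beta_1$ and
$\beta_1/v>1$, so $23$ regularly produces $\nu$.
\end{proof}

\begin{proposition}\label{prop:plus}
For $M\in\Sp$, the values $a,b,\rho,\alpha_1,\alpha_2,\beta_2,\mu_2,\mu_3$ are
regularly produced by $1,2,12,13,13,23,123,123$, respectively, and
\begin{equation}\label{eq:plus-order}
  \alpha_2<a<\rho,\qquad\beta_2<b<\mu_3<\rho .
\end{equation}
The only other production is that of $\nu:=\max(\mu_1,\beta_1)$. Exactly one
of the following holds:
\begin{center}
\begin{tabular}{ll}
$\beta_1<v<\mu_1$, & and $123$ produces $\nu$ regularly;\\
$\beta_1=v=\mu_1$, & and $23$ produces $\nu$ with zero slack;\\
$\mu_1<v<\beta_1$, & and $23$ produces $\nu$ regularly.
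\end{tabular}
\end{center}
If these nine values are distinct, then $M$ is standard.
\end{proposition}

\begin{proof}
By \eqref{eq:at-v}, $\chi(v)$ and $g(v)$ have the same sign. Their signs are
those of $v-\mu_1$ and $\beta_1-v$. This gives the three cases. All the
productions follow from Lemma~\ref{lem:prod}, since $v>0$ and $\ell(\rho)>0$.
Next, $\mu_3-b=a-\mu_1-\mu_2>0$. By \eqref{eq:chi-h},
$\chi(\rho)=(\rho-b+e)\ell(\rho)>0$. Since $\rho>a>\mu_2$, this forces
$\rho>\mu_3$. The other inequalities are immediate. If the values are
distinct, the profile is the second or third in \eqref{eq:profiles}, and
$\beta_1<\alpha_1$.
\end{proof}

The standard normal forms are therefore the matrices of $\Sm$ together with
the matrices of $\Sp$ whose nine values are distinct. The values are
continuous functions of $M$, so the latter form an open set. We divide this
set into three disjoint open families:
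\[
 \text{I: }\ \nu<\min(\mu_2,\beta_2),\qquad
 \text{II: }\ \mu_2<\beta_1,\qquad
 \text{III: }\ \beta_2<\mu_1 .
\]
The smallest value is $\nu$, $\mu_2$, and $\beta_2$, respectively.

\section{Realizations of the components}\label{sec:real}

Call an open set $U\subset\R^6$ a \emph{cell} if $U\times\R^3$ is homeomorphic
to $\R^9$. A cell is nonempty and connected. We shall recognize cells by
means of a standard fact.

\begin{lemma}\label{lem:fibre}
Let $U\subset\R^d\times\R$ be open, with projection $V\subset\R^d$. If
$\{t:(x,t)\in U\}$ is an interval for every $x\in V$, then $U$ is homeomorphic
to $V\times\R$.
\end{lemma}

\begin{proof}
A partition of unity gives a continuous function $c$ on $V$ whose graph lies
in $U$. With $1/\infty=0$, the map
\[
  (x,t)\longmapsto\Bigl(x,\int_{c(x)}^t
  \Bigl(1+\frac1{\operatorname{dist}((x,\tau),U^{\mathrm c})}\Bigr)\,d\tau\Bigr)
\]
is continuous. It is bijective onto $V\times\R$, because the integral
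diverges at both ends of each interval. Invariance of domain completes the
proof.
\end{proof}

In particular, a nonempty convex open subset of $\R^d$ is homeomorphic to
$\R^d$.

\subsection{The set \texorpdfstring{$\Sm$}{S-}}

\begin{proposition}\label{prop:cell-minus}
The sets $\Sm$, $\Sm\cap\{v>0\}$, and $\Sm\cap\{v<0\}$ are cells.
\end{proposition}

\begin{proof}
Consider the pairs $(M,\xi)$ with $M\in\Sm$ and $\mu_1<\xi<\mu_2$. They form a
space homeomorphic to $\Sm\times\R$. Use the coordinates
$(\beta_1,\beta_2,\sigma,\xi,\alpha_1,\alpha_2,r)$, where $v=\beta_2/\sigma$ and
$e=\beta_1\sigma$. By Proposition~\ref{prop:minus} and \eqref{eq:chi-g}, they
satisfy
\begin{gather}
 \beta_1<\min(0,\beta_2),\qquad\sigma>1,\qquad\xi>\theta,\label{eq:base}\\
 \alpha_2>\alpha_1>\max(0,\xi),\qquad
 0<r(\xi-v)<u(\xi-\theta)-(a-\xi)g(\xi).\label{eq:top}
\end{gather}
Conversely, \eqref{eq:base} implies $\theta>\max(v,\beta_2)$, as in
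Proposition~\ref{prop:minus}. Then \eqref{eq:top} gives $r>0$, $\chi(v)<0$,
$\chi(\xi)>0$, and $\chi(\alpha_i)<0$, by \eqref{eq:at-v}, \eqref{eq:chi-g}, and
\eqref{eq:at-alpha}. Hence $M\in\Sm$ and $\mu_1<\xi<\mu_2$.

The allowed values of $r$ form an interval. As $g(\xi)>0$, it is nonempty
exactly when
\[
  \frac1{\alpha_1}+\frac1{\alpha_2}-\frac{\xi}{\alpha_1\alpha_2}
  <\frac{\xi-\theta}{g(\xi)} .
\]
The right side is positive. On $\alpha_1,\alpha_2>\max(0,\xi)$, the left side
decreases in each variable, and it tends to zero when both tend to infinity.
For each ratio $\alpha_2/\alpha_1>1$, the allowed values of $\alpha_1$ thus form
a half-line. Finally, \eqref{eq:base} describes a half-line of values of
$\xi$ over a convex set of triples $(\beta_1,\beta_2,\sigma)$. Repeated use of
Lemma~\ref{lem:fibre} shows that $\Sm\times\R$ is homeomorphic to $\R^7$.
Prescribing the sign of $v$ prescribes that of $\beta_2$, which keeps the set
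of triples convex and nonempty.
\end{proof}

\subsection{Families I and II}

In $\Sp$, let $i\leq j$ be the numbers of terms of
$\mu_2<\alpha_1<\alpha_2<a$ that are smaller than $\beta_2$ and $b$,
respectively. If $j=4$, then $\beta_2=b-\beta_1>a-\alpha_1=\alpha_2$. Hence
\begin{equation}\label{eq:ij}
  0\leq i\leq j\leq3\qquad\text{or}\qquad(i,j)\in\{(3,4),(4,4)\}.
\end{equation}

\begin{proposition}\label{prop:I}
Family I is the disjoint union of $22$ cells, one for each order of its nine
values that occurs. Four of these cells lie in $\Rg\cap\F_{252}$ and six lie
in $\Rg\cap\F_{243}$. Each of the other twelve is cut by the equation
$\mu_1=\beta_1$ into two regular cells, one in each of these two classes.
\end{proposition}

\begin{proof}
We claim that $M\mapsto(\alpha_1,\alpha_2,\beta_1,\beta_2,\mu_1,\mu_2)$ is a
homeomorphism from $\Sp\cap\{\nu<\min(\mu_2,\beta_2)\}$ onto the convex cone
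\begin{equation}\label{eq:cone}
  \beta_1>0,\qquad\max(\mu_1,\beta_1)<\min(\mu_2,\beta_2),\qquad
  \mu_2<\alpha_1<\alpha_2 .
\end{equation}
A point of this cone determines $f$, $g$, and $\mu_3:=a+b-\mu_1-\mu_2$. Then
\[
 \mu_3-\alpha_2=(\alpha_1-\mu_2)+(\beta_2-\mu_1)+\beta_1>0 .
\]
Let $\chi$ be the monic cubic with roots $\mu_1,\mu_2,\mu_3$. The polynomial
$K:=fg-t\chi$ has degree at most two. It is positive at $0$ and at $\alpha_1$.
It is negative between $\nu$ and $\min(\mu_2,\beta_2)$, where $f>0>g$ and
$t\chi>0$. Therefore
\[
  K=r(t-v)(t-w),\qquad r>0,\qquad0<v\leq\nu<\min(\mu_2,\beta_2)\leq w .
\]
Put $e:=\beta_1\beta_2/v$. The value $K(0)$ gives $rw=eu$. By \eqref{eq:K}, the
resulting matrix $M$ has characteristic polynomial $\chi$, and so
$M\in\Sp$. It depends continuously on the point. It is the only preimage,
since in $\Sp$ the entry $v$ is less than $\min(\mu_2,\beta_2)$ and must be the
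smaller root of $K$. This proves the claim.

The value $\nu$ comes first and $\rho$ comes last. By \eqref{eq:plus-order},
the order of the other seven is fixed by $(i,j)$ and the sign of
\begin{equation}\label{eq:sign}
  \mu_3-a=b-\mu_1-\mu_2=(\beta_2-\mu_2)+(\beta_1-\mu_1).
\end{equation}
This sign is positive when $j=4$. By \eqref{eq:ij}, there are at most
$2\cdot10+2=22$ orders. Each is defined by strict linear inequalities in
\eqref{eq:cone}, and so gives a cell if it occurs.

All of them occur. For $j\leq3$, place $\mu_2,\alpha_1,\alpha_2,\beta_2,b$ in the
interval $(2,3)$ in the required order. Then $0<\beta_1<1$ and $a>4>b$. The
choices $\mu_1=-1$ and $\mu_1=1$ give both signs in \eqref{eq:sign}. For $j=4$,
take
\[
  \mu_1=\beta_1=2,\qquad(\mu_2,\alpha_1,\alpha_2)=(3,4,5),\qquad\beta_2\in\{8,10\}.
\]

If $i=0$ and $\mu_3>a$, then \eqref{eq:sign} forces $\beta_1>\mu_1$. This gives
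four cells in $\Rg\cap\F_{252}$. If $i\geq1$ and $\mu_3<a$, it forces
$\beta_1<\mu_1$. This gives six cells in $\Rg\cap\F_{243}$. The remaining
twelve cones meet the hyperplane $\mu_1=\beta_1$, as one sees by taking
$\mu_1=\beta_1$ in the examples above. The hyperplane cuts each of them into
two convex cones, whose classes are given by Proposition~\ref{prop:plus}.
\end{proof}

\begin{proposition}\label{prop:II}
Family II lies in $\Rg\cap\F_{252}$. It is the disjoint union of $8$ cells,
one for each order of its nine values that occurs.
\end{proposition}

\begin{proof}
Here $\mu_1<v<\mu_2<\beta_1$, which gives the first assertion. Put
$w:=eu/r>0$. Since $\chi(\beta_1)<0$, formula \eqref{eq:K} at $t=\beta_1$ gives
$w<\beta_1$. Conversely, suppose that
\begin{equation}\label{eq:coneII}
  v,w\in(0,\beta_1),\qquad\beta_1<\beta_2,\qquad\beta_1<\alpha_1<\alpha_2 ,
\end{equation}
and put $e=\beta_1\beta_2/v$ and $r=eu/w$. By \eqref{eq:K}, $\chi$ is positive
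at $v$ and negative at $\beta_1$ and $\alpha_2$. Hence $M\in\Sp$ and
$\mu_2<\beta_1$. Thus the convex cone \eqref{eq:coneII} parametrizes
$\Sp\cap\{\mu_2<\beta_1\}$ homeomorphically.

The two smallest values are $\mu_2<\beta_1$. By \eqref{eq:sign} and
\eqref{eq:plus-order}, the two largest are $\mu_3<\rho$. The order is therefore
fixed by $(i,j)$, with $i\geq1$, and is defined by strict linear inequalities
in \eqref{eq:coneII}. There are eight such pairs in \eqref{eq:ij}. Each is
realized by the numbers $\alpha_1,\alpha_2,\beta_1,\beta_2$ chosen in the previous
proof, with $v=w=\beta_1/2$.
\end{proof}

\subsection{Family III}

\begin{proposition}\label{prop:III}
Family III lies in $\Rg\cap\F_{243}$. It is the disjoint union of $5$ cells,
one for each order of its nine values that occurs.
\end{proposition}

\begin{proof}
Here $\beta_1<v<\beta_2<\mu_1$, which gives the first assertion. By
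\eqref{eq:sign}, $\mu_3<a$. Hence
\[
  \beta_2<\mu_1<\mu_2<\alpha_1<\alpha_2<\mu_3<a<\rho ,
\]
and $b$ lies in one of the five gaps between $\beta_2$ and $\mu_3$.

Put $x_k=\mu_k-v$, $y_k=\alpha_k-v$, and $z=b-v$. Then
\begin{equation}\label{eq:data}
  v>0,\qquad0<x_1<x_2<y_1<y_2<x_3=y_1+y_2+z-x_1-x_2 .
\end{equation}
Any numbers $(v,x_1,x_2,y_1,y_2,z)$ satisfying \eqref{eq:data} come from exactly
one matrix \eqref{eq:M}, which depends continuously on them. Indeed, they
determine $f$, $b$, $\ell$, and $\chi$, and $\chi-(t-b)f$ has degree at most
one. Since $\ell(v)=f(v)\neq0$, the polynomials $t-v$ and $\ell$ are
independent. Thus \eqref{eq:chi-f} determines $r$ and $e$.

Let $\psi:=x_1x_2x_3/(y_1y_2)$. By \eqref{eq:at-v}, $e=z-\psi$ and
$g(v)=-v\psi<0$. So $\beta_1<v<\beta_2$, and $\beta_1>0$ exactly when $e>0$. In
that case \eqref{eq:at-alpha} gives $r>e\alpha_2>0$. Also
$g(\mu_1)=v(x_1-\psi)-x_1(z-x_1)$. Consequently, $M\in\Sp$ and $\beta_2<\mu_1$
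if and only if
\begin{equation}\label{eq:condIII}
  \psi<z\qquad\text{and}\qquad v(x_1-\psi)>x_1(z-x_1).
\end{equation}

Consider the first gap, $z<x_1$. The first condition in \eqref{eq:condIII} then
implies the second. Fix $v>0$ and $0<x_1<x_2<y_1<y_2$. Both $z-\psi$ and
$x_3-y_2$ are affine functions of $z$. At $z=x_1$ they take the positive values
\[
  \frac{x_1(y_1-x_2)(y_2-x_2)}{y_1y_2}\qquad\text{and}\qquad y_1-x_2 .
\]
The allowed values of $z$ therefore form a nonempty interval, and
Lemma~\ref{lem:fibre} gives a cell.

In the other four gaps, $z>x_1$, and $x_3>y_2$ is automatic. Condition
\eqref{eq:condIII} holds for a half-line of values $v>0$ if $\psi<x_1$, and for
none otherwise. Put $p=x_2-x_1$, $q_k=y_k-x_2$, and $d=z-x_1$. Then $\psi<x_1$
reads
\[
  (x_1+p)\,d<q_1q_2 .
\]
This holds for an interval of values $x_1>0$, which is nonempty exactly when
$pd<q_1q_2$. The four gaps correspond to
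\[
  d/p\in(0,1),\qquad d-p\in(0,q_1),\qquad d-p\in(q_1,q_2),\qquad d-p\in(q_2,\infty).
\]
In each case, fix $0<q_1<q_2$ and the displayed quantity. These three
parameters range over a convex set. The product $pd$ then increases from $0$
to $\infty$ with $p$, so the allowed values of $p$ form a nonempty interval.
Three applications of Lemma~\ref{lem:fibre} give a cell.
\end{proof}

\section{Classification of components and transitions}\label{sec:class}

\begin{theorem}\label{thm:components}
The set $\F$ is open in $\R^{3\times3}$.
\begin{enumerate}
\item[(a)] The set $\F$ has exactly $216$ connected components. Two of its
matrices lie in the same component if and only if their reduced words agree.
\item[(b)] The set $\Rg$ has exactly $294$ connected components. Two of its
matrices lie in the same component if and only if their support words agree.
No further word occurs in $\F$.
\item[(c)] Every component of $\F$ and of $\Rg$ is homeomorphic to $\R^9$.
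\item[(d)] The components of $\F_{153}$, $\F_{243}$, $\F_{252}$ are their
nonempty intersections with the components of $\F$. There are $6$, $144$, and
$144$ of them, respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
By Section~\ref{sec:structure} and \eqref{eq:chart}, the standard matrices form
an open set. The set $\F$ is the disjoint union of its six relabellings, and
is therefore open. Section~\ref{sec:real} divides the standard normal forms
into cells as follows.
\[
\begin{array}{c|c|ccc|c}
\toprule
 &\text{cells}&\multicolumn{3}{c|}{\text{regular cells in}}&\text{letter counts of}\\
 &\text{in }\F&\F_{153}&\F_{243}&\F_{252}&\text{the reduced word}\\
\midrule
 \Sm&1&1&1&0&(1,0,0;1,2,1;3)\\
 \text{I}&22&0&18&16&(1,1,0;1,2,1;2)\\
 \text{II}&8&0&0&8&(1,1,0;1,2,2;1)\\
 \text{III}&5&0&5&0&(1,1,0;1,2,0;3)\\
\midrule
 \text{total}&36&1&24&24&\\
\bottomrule
\end{array}
\]
Disjoint connected open sets are the components of their union. Thus $\F$ has
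$6\cdot36=216$ components and $\Rg$ has $6\cdot49=294$, and (c) follows from
\eqref{eq:chart}.

Within one of the $36$ cells, the order of the values is fixed and only the
support of the smallest can change. The reduced word is therefore constant on
each component of $\F$. Conversely, the reduced word determines the row of the
table, since the numbers of its letters of sizes $1,2,3$ differ between rows.
It also determines the relabelling. In rows $\Sm$, I, and III, no nontrivial
permutation fixes the letter counts. In row II, the remaining symmetry is
broken by the first letter of the reduced word, which is $23$. Once the row and
the labelling are known, the reduced word gives the order of the values, and
hence the cell. This proves (a).

If a component of $\F$ contains two components of $\Rg$, their words have
different first letters. An irregular matrix has the same word as one of
these two, by Propositions~\ref{prop:minus} and~\ref{prop:plus}. This proves
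(b). Finally, a nonempty intersection of a class with a component of $\F$
contains one component of $\Rg$ and lies in its closure. It is therefore
connected, which proves (d).
\end{proof}

The same description identifies every boundary point between two classes.

\begin{theorem}\label{thm:boundary}
Let $A\in\F\setminus\Rg$, and let $M$ be the normal form of its standard
relabelling. The smallest Pareto eigenvalue of $A$ is its only irregular one,
and exactly one of the following holds.
\begin{enumerate}
\item[(i)] $M\in\Sm$ and $v=0$. Then $A\in\F_{243}$ and $A$ lies in the closure
of $\F_{153}$.
\item[(ii)] $M$ belongs to family I and $\mu_1=\beta_1$. Then $A\in\F_{252}$ and
$A$ lies in the closure of $\F_{243}$.
\end{enumerate}
In both cases $A$ is in the closure of exactly two components of $\Rg$, one in
each of the two classes named. Transitions of type \emph{(i)} occur in $6$
components of $\F$, and those of type \emph{(ii)} in $72$. No component of $\F$
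meets both $\F_{153}$ and $\F_{252}$.
\end{theorem}

\begin{proof}
Families II and III are regular. Propositions~\ref{prop:minus}
and~\ref{prop:plus} therefore give the two cases and the irregular value. The
component of $\F$ containing $A$ is a neighborhood of $A$. By
Propositions~\ref{prop:cell-minus} and~\ref{prop:I}, its regular part consists of
the two sides of a hyperplane, in the coordinates used there, and $A$ lies on
that hyperplane. This happens in $\Sm$ and in twelve cells of family I, each
with six labellings. The last assertion is read from the table.
\end{proof}

The path in \cite[Proposition~7.6]{Adly3} crosses a transition of type (ii). Here
is an integer matrix of type (i).

\begin{proposition}\label{prop:example}
For all sufficiently small $|\varepsilon|$, the matrix
\[
  B(\varepsilon):=\begin{pmatrix}25&1&-1\\3&-1&2\\144&\varepsilon&0\end{pmatrix}
\]
belongs to $\F_{153}$ if $\varepsilon<0$ and to $\F_{243}$ if $\varepsilon\geq0$.
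Moreover,
\[
  \Pi(B(0))=\{-1,\ 0,\ 2,\ 4,\ 9,\ 16,\ 18,\ 25,\ 12+2\sqrt{43}\}.
\]
\end{proposition}

\begin{proof}
For $B(0)$ we have $r=3$, $e=-2$, $v=0$, and
\[
  f=(t-9)(t-16),\qquad g=t(t+1),\qquad\chi=(t-2)(t-4)(t-18).
\]
Thus $B(0)$ lies in the open set $\Sm$, and Proposition~\ref{prop:minus} applies.
\end{proof}

\begin{remark}
For small $\varepsilon>0$, the matrix $B(\varepsilon)$ has the same detailed
profile as the matrix $A_{243}$ of \cite[Proposition~6.3]{Adly3}, and both are
regular. The latter has $a_{23}<0$, so its normal form is in $\Sp$. Every
continuous path between the two matrices therefore passes through a matrix
with at most eight Pareto eigenvalues.
\end{remark}

\section{Pair supports in arbitrary order}\label{sec:pairs}

For $A\in\R^{n\times n}$, put $P_2(A):=\sum_{|J|=2}p_J$. Adly's bound on
$P_2(A)$ counts the rich pairs, which form a triangle-free graph. His proofs
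of \cite[Theorem~3.3]{Adly3} and \cite[Lemma~4.5]{Adly4} also show that rich pairs
can prevent other pairs from producing. We count this loss exactly, using a
discrete version of the symmetrization of Motzkin and Straus \cite{MS}.

\begin{theorem}\label{thm:pairs}
For every $n\geq2$,
\[
  \max_{A\in\R^{n\times n}}P_2(A)=\binom n2+\Bigl\lfloor\frac{n(n+1)}6\Bigr\rfloor
  =\Bigl\lfloor\frac{n(2n-1)}3\Bigr\rfloor .
\]
The maximum is attained by a matrix for which all these values are distinct and
regularly produced. In particular, the bound $\binom n2+\lfloor n^2/4\rfloor$ is
attained only for $n=2$ and $n=3$.
\end{theorem}

\begin{proof}
Let $E$ be the set of rich pairs. Direct each from the smaller diagonal entry to
the larger. There is no directed cycle, and $i\to k$ implies $a_{ki}<0$ by
Theorem~\ref{thm:adly}(b). Let $Z$ be the set of pairs $\{i,j\}$ such that
$i\to k$ and $j\to k$ for some $k$. Such a pair has negative slack in row $k$,
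and produces nothing. Hence $E\cap Z=\varnothing$ and
\[
  P_2(A)\leq\binom n2+|E|-|Z| .
\]
Let $T$ be the set of vertices with an outgoing arc. For nonnegative integer
vectors $x$ with sum $n$, define
\[
  \Phi(x):=\sum_{\{i,j\}\in E}x_ix_j-\sum_{\{i,j\}\in Z}x_ix_j-\sum_{i\in T}\binom{x_i}2 .
\]
Then $\Phi(1,\ldots,1)=|E|-|Z|$. Choose a maximizer $x$ whose support $V$ is as
small as possible. If $\{i,j\}\in Z$, then $i,j\in T$, and the terms involving
only $x_i$ and $x_j$ add up to $-\binom{x_i+x_j}2$. So $\Phi$ is affine when
weight is transferred between $i$ and $j$. By minimality, $V$ contains no pair
of $Z$.

In the graph induced on $V$, every vertex thus has at most one incoming arc. As
there is no directed cycle, this graph is a forest, and its vertices outside
$T$ have degree at most one. If $V\cap T$ is empty, then $\Phi(x)=0$. Otherwise,
let $k=x_{i_0}$ be the largest weight on $V\cap T$. Root the tree containing
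$i_0$ at $i_0$, and every other tree with an edge at a vertex of $T$. On each
edge, the endpoint nearer to the root is in $T$ and has weight at most $k$. The
farther endpoints are distinct and differ from $i_0$. Therefore
\begin{equation}\label{eq:Phi}
  \Phi(x)\leq k(n-k)-\binom k2=\frac{n(n+1)-(n-3k)(n+1-3k)}6\leq\frac{n(n+1)}6 .
\end{equation}
This proves the upper bound.

For the lower bound, take $k=\lfloor(n+1)/3\rfloor$. The middle expression in
\eqref{eq:Phi} is then $\lfloor n(n+1)/6\rfloor$. With $\mathbf E$ denoting blocks of
ones, and diagonal blocks of orders $k$ and $n-k$, put
\[
  A=\begin{pmatrix}0&\mathbf E\\-2\mathbf E&3\mathbf E\end{pmatrix}.
\]
A pair meeting both blocks has the simple eigenvalues $z=1,2$, with eigenvectors
$(1,z)^\top$. Its slacks are $z$ and $3z-2$, both positive. A pair in the second
block has the simple eigenvalue $6$, with eigenvector $(1,1)^\top$ and positive
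slacks. This gives
\[
  2k(n-k)+\binom{n-k}2=\binom n2+k(n-k)-\binom k2
\]
regular productions. They persist on the same supports under small perturbations
\cite[Proposition~3]{BS20}. Matrices whose distinct principal submatrices share no
real eigenvalue are dense \cite[Proposition~2.6]{Adly4}, so a perturbation makes
the values distinct. Finally, $\lfloor n^2/4\rfloor\geq(n^2-1)/4>n(n+1)/6$ for
$n\geq4$, and the two bounds agree for $n=2,3$.
\end{proof}

\section{Conclusion}

In order three, full capacity is an open condition, and the $15$ detailed
profiles split into exactly $294$ support words. Each word determines one
component of the regular set. Transitions of the smallest value join $78$ pairs
of these components, which leaves $216$ components of the full-capacity set. This
settles the questions of \cite{Adly3} on the components and the common boundaries
of the three classes. We have not determined the components of the principally
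simple matrices of \cite{Kielstra}, which depend also on eigenvalues that are not
produced.

Apart from Theorem~\ref{thm:pairs}, our arguments are specific to order three. It
would be useful to know whether the set of $4\times4$ matrices with $23$ Pareto
eigenvalues is open, and whether the support word still identifies the components
of its regular part.

\begin{thebibliography}{9}

\bibitem{Adly3}
S.~Adly, \emph{Support profiles of full-capacity Pareto spectra of order three},
arXiv:2607.23320 (2026).

\bibitem{Adly4}
S.~Adly, \emph{The maximum number of Pareto eigenvalues of a real matrix of order
four is 23}, arXiv:2607.29580 (2026).

\bibitem{BS20}
J.-B.~Baillon and A.~Seeger, \emph{New results on Pareto spectra},
Linear Algebra Appl. 588 (2020).

\bibitem{BS21}
J.-B.~Baillon and A.~Seeger, \emph{On the maximal number of Pareto eigenvalues in a
matrix of given order}, Linear Multilinear Algebra 69 (2021).

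\bibitem{Kielstra}
Kielstra, doctoral thesis (2023), cited after \cite{Adly3,Adly4}.

\bibitem{MS}
T.~S.~Motzkin and E.~G.~Straus, \emph{Maxima for graphs and a new proof of a theorem
of Tur\'an}, Canad. J. Math. 17 (1965), 533--540.

\bibitem{PCS}
A.~Pinto da Costa and A.~Seeger, \emph{Cone-constrained eigenvalue problems: theory
and algorithms}, Comput. Optim. Appl. 45 (2010), 25--57.

\bibitem{Seeger}
A.~Seeger, \emph{Eigenvalue analysis of equilibrium processes defined by linear
complementarity conditions}, Linear Algebra Appl. 292 (1999), 1--14.

\end{thebibliography}

\end{document}
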